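# How Fast Do Boundedly Rational Travelers Reach Wardrop Equilibrium? Rates for the Cumulative Logit Model under Asymmetric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Nie (2023) proved that the cumulative logit (CumLog) day-to-day model converges to a Wardrop equilibrium (WE), even when link costs interact asymmetrically. Their theorem gives no speed, and the usual rate arguments need a potential function, which asymmetric costs lack. We make the theorem quantitative, with bounds that hold on every day and not merely on average. For all cocoercive costs, and for a sharp range of step sizes at least four times the original one, we prove convergence at a rate that is uniform over networks of a given size. For polynomial costs satisfying the original assumptions, the equilibrium gap decays like a power of time, and neither the exponent nor the constant depends on the size of the network. For affine costs with asymmetry index $\kappa$, the best such exponent is of order $1/\kappa$, up to a factor $\log\kappa$. Without a bound on asymmetry, no rate can be independent of network size: on $O(\log\log T)$ parallel links, the gap can exceed an absolute constant on day $T$.

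*Keywords:* Wardrop equilibrium, global stability, day-to-day dynamics, asymmetric costs, last-iterate convergence

## 1 Introduction

An equilibrium is a useful forecast only if traffic gets there in reasonable time. Since Beckmann et al. (1956), the case for WE has therefore rested on adjustment processes that lead to it. Li, Wang and Nie (2023), hereafter LWN, proposed a particularly simple one. Travelers add up the past costs of each route and choose among routes by a logit rule. The main theorem of LWN states that this CumLog model converges to a WE from any finite initial valuation. The weight on new costs must either vanish slowly or be a small constant. The link costs must be monotone and not too asymmetric.

### 1.1 What global stability leaves open

**Speed.** The proof of convergence extracts a subsequence. It does not name a day after which traffic is close to equilibrium.

**Relapse.** CumLog travelers never forget. A route with a poor record may stay almost empty long after it has become attractive, and then fill abruptly. With symmetric costs, a decreasing potential limits the damage. With asymmetric costs, one such event can trigger a larger one.

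**Network size.** Real networks have very many routes. It matters whether a guarantee deteriorates with their number.

### 1.2 Our contribution

We address the three questions without changing the model.

1. Under cocoercivity alone, CumLog converges for every non-summable step sequence bounded below a sharp threshold. It does so at a rate that is uniform over all costs on networks of a given size (Theorem 4.4(i)). This contains the theorem of LWN.
2. For polynomial costs of bounded asymmetry, and for strongly monotone costs, the gap decays at an explicit polynomial rate independent of network size (Theorem 4.4(ii)). Every polynomial cost admitted by LWN is covered. No uniqueness, strict complementarity or error bound is assumed.
3. The dependence of the exponent on asymmetry is optimal for affine costs, up to a logarithm. Under cocoercivity alone, dependence on network size is unavoidable (Theorem 5.1).

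**Organization.** Section 2 reviews related studies and Section 3 sets up the model. Section 4 states and interprets the main result and outlines its proof. Section 5 gives slowly converging examples, and Section 6 concludes. Complete proofs are in the Appendix.

**Notation.** For a vector $v$, let $\operatorname{osc}(v)=\max_kv_k-\min_kv_k$. Logarithms are natural unless a base is shown.

## 2 Related Studies

CumLog is entropic mirror descent, also known as multiplicative weights, applied to route costs.

### 2.1 Symmetric costs

When costs are the gradient of a convex potential, rates follow from optimization theory. See Krichene et al. (2015) and Chen and Lu (2016) for routing games, and Bauschke et al. (2017) for an $O(1/t)$ bound on the potential. Chotibut et al. (2020) showed that large steps cause cycles and chaos. We do not claim better rates in the symmetric case.

### 2.2 Asymmetric costs

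The closest results are the theorem of LWN and its sequel by Li et al. (2024), which identifies the limit. Both are asymptotic. Azizian et al. (2024) gave rates for Bregman methods near a solution that satisfies a second-order condition.

The Euclidean gradient method has dimension-free last-iterate rates for cocoercive operators (Gorbunov et al., 2022; see Chandak et al., 2026, for noisy feedback). Theorem 5.1 shows that this fails for the logit rule.

For *optimistic* multiplicative weights in zero-sum problems, Orabona (2026) proved asymptotic convergence, and Lazarsfeld et al. (2026) gave game-dependent linear rates. Cai et al. (2024) showed that long memory rules out any uniform last-iterate rate, even in $2\times2$ games. Those games are not cocoercive, and the algorithm differs from CumLog.

### 2.3 Summary

To our knowledge, no global last-iterate rate was known for CumLog under the asymmetric costs of LWN. We borrow three ideas. Using a past iterate as the comparison point is due to Shamir and Zhang (2013). Our asymmetry index is a form of angle-boundedness (Baillon and Haddad, 1977). Our examples combine the memory effect of Cai et al. (2024) with a chain of ever faster modes, in the spirit of the energy cascade of Tao (2016).

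## 3 Problem Setting

Each origin–destination (OD) pair $w$ has demand $d_w>0$ and a finite route set. There are $n$ routes in total. A strategy $p=(p_w)_w$ lies in the product $\mathbb P$ of probability simplices. Let $\Lambda$ be the link–route incidence matrix, and let $\mathbf d$ be the diagonal matrix that assigns to each route its OD demand. Link flows $x=\Lambda\mathbf dp$ range over a polytope $\mathbb X$. Link costs are $u(x)$, and route costs are $c(p)=\Lambda^{\mathsf T}u(x)$.

With demand shares $\pi_w=d_w/\sum_{w'}d_{w'}$, define
$$\langle g,v\rangle=\sum_w\pi_wg_w^{\mathsf T}v_w,\qquad |g|^2=\sum_w\pi_w\operatorname{osc}(g_w)^2,\qquad \|v\|^2=\frac14\sum_w\pi_w\|v_w\|_1^2 .$$
Let $D(z,p)=\sum_w\pi_w\,\mathrm{KL}(z_w\,\|\,p_w)$. For $p,z\in\mathbb P$ we have $\|p-z\|\le1$ and $\langle g,p-z\rangle\le|g|\,\|p-z\|$. Pinsker's inequality gives $\|p-z\|^2\le D(z,p)/2$.

### 3.1 Wardrop equilibrium

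The *gap*
$$G(p)=\max_{z\in\mathbb P}\langle c(p),p-z\rangle$$
is the average traveler's cost in excess of the cheapest available route. A strategy is a WE exactly when its gap is zero. A WE exists whenever $c$ is continuous.

### 3.2 The CumLog model

From finite initial valuations $s^0$, CumLog sets $s^{t+1}=s^t+\eta^{t+1}c(p^t)$, with $p_k^t\propto\exp(-rs_k^t)$ within each OD pair. Put
$$h_t=r\eta^{t+1},\qquad \Gamma_t=\sum_{\tau<t}h_\tau .$$
Then $p^0$ is positive and $p^{t+1}_k\propto p^t_k\exp(-h_tc_k(p^t))$.

## 4 Global Stability with Rates

**Assumption 4.1 (cocoercivity).** For some $\beta>0$ and all $p,z\in\mathbb P$,
$$\langle c(p)-c(z),p-z\rangle\ge\beta\,|c(p)-c(z)|^2 .$$

**Assumption 4.2 (asymmetry index $\kappa\ge1$).** For each $x\in\mathbb X$, the Jacobian $J=\nabla u(x)$ has a positive semi-definite symmetric part, and
$$|v^{\mathsf T}Jv'|\le\kappa\,(v^{\mathsf T}Jv)^{1/2}(v'^{\mathsf T}Jv')^{1/2}\quad\text{for all }v,v'.$$

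Costs are continuous throughout. Monotone symmetric costs have $\kappa=1$.

LWN assume that $u$ is twice continuously differentiable and that $\nabla u$ and $(\nabla u)^2$ have positive semi-definite symmetric parts. Their constant is $L=d_{\max}H\|\Lambda\|_2^2$, where $H$ bounds $\|\nabla u\|_2$. When $\nabla u$ is symmetric, they may take $L=\max\|\nabla c\|_2$.

**Proposition 4.3.** *The assumptions of LWN imply Assumption 4.1 with $\beta=1/(4L)$, and Assumption 4.2 with $\kappa=\sqrt2$.*

See Appendix A.1 for the proof.

Replacing $c$ by $\beta c$ and $h_t$ by $h_t/\beta$ leaves the trajectory unchanged. **From now on we choose the unit of cost so that $\beta=1$.**

Fix a WE $p^*$ and put $D_0=D(p^*,p^0)$. Let $B>0$ bound $\operatorname{osc}(c_w(p^*))$ for every $w$. For $\bar h\in(0,8)$, define
$$\lambda=\frac{1-\bar h/8}{1+\bar hB},\qquad \bar\kappa=\max_{0\le v\le1}(\kappa v+1-v^2).$$
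Thus $\bar\kappa=3/2$ for $\kappa=\sqrt2$, and $\bar\kappa=\kappa$ for $\kappa\ge2$.

**Main result.**

**Theorem 4.4.** *Let Assumption 4.1 hold. Suppose $0\le h_t\le\bar h<8$ and $\Gamma_t\to\infty$.*

*(i) The sequence $p^t$ converges to a WE. Whenever $\Gamma_t\ge16$,*
$$G(p^t)\le A\,(\log\log\Gamma_t)^{-1/(2n)},$$
*where $A$ depends only on $n$, $\bar h$, $B$ and an upper bound on $D_0$.*

*(ii) Whenever $\Gamma_t\ge1$,*
$$G(p^t)\le27\,(1+B)\,C\sqrt{D_0/\lambda}\;\,\Gamma_t^{-1/(4C-2)}\tag{1}$$
*in each of the following cases.*

- *(a) Either $u$ is affine and satisfies Assumption 4.2, or $u$ is strongly monotone on $\mathbb X$ with a Lipschitz constant at most $\kappa$ times its modulus. Here $C=\bar\kappa/\lambda$.*
- *(b) The cost $u$ is polynomial of degree at most $m\ge1$ and satisfies Assumption 4.2. Here $C=M^2(M+2)^2/\lambda^2$, with $M=864\kappa^2m^4$.*

### 4.1 Interpretation of the convergence result

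#### 4.1.1 Convergence conditions

In the original units, the step condition is $\sup_tr\eta^t<8\beta$. By Proposition 4.3 it admits every constant $\eta<2/(rL)$, whereas LWN require $\eta<1/(2rL)$. Their vanishing steps satisfy it from some day on, and the theorem applies from that day.

The constant $8$ cannot be increased, by the familiar two-link instability (cf. Chotibut et al., 2020). Take unit demand and $u(x)=x/2$, so that $\beta=1$. The log-odds evolve by $\ell\mapsto\ell-(h/2)\tanh(\ell/2)$. For every $h>8$ this map has a two-cycle $\pm\ell\ne0$.

#### 4.1.2 Significance

Bound (1) contains no count of links, routes or OD pairs, and no lower bound on equilibrium flows. If $s^0=0$, then $D_0\le\log n$.

For the affine costs admitted by LWN, the exponent is $\lambda/(6-2\lambda)$, which approaches $1/4$ for small steps. Case (b) includes costs of Bureau of Public Roads type, whose slopes vanish at zero flow. Its exponent is very small and has not been optimized. What matters is that it does not shrink as the network grows.

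Part (i) is slow, but it is uniform. It shows that cocoercivity excludes, on each fixed network, the arbitrarily late relapses that Cai et al. (2024) found in zero-sum games.

### 4.2 Sketch of the proof

Write
$$\tilde c(p)=c(p)-c(p^*),\qquad R(p)=\langle c(p^*),p-p^*\rangle\in[0,B],$$
$$\delta(p,z)=\langle c(p)-c(z),p-z\rangle^{1/2},\qquad Q(p)=\delta(p,p^*)^2+R(p).$$
Assumption 4.1 gives $|c(p)-c(z)|\le\delta(p,z)$, and hence $|c(p)-c(z)|\le\|p-z\|\le1$. Since $G(p)\le|\tilde c(p)|+R(p)$, Pinsker's inequality yields
$$G(p)\le|\tilde c(z)|+R(z)+(1+B)\sqrt{D(z,p)/2}\qquad\text{for all }p,z\in\mathbb P.\tag{2}$$

**Step 1.** We track the divergence from an arbitrary benchmark $z$, which need not be an equilibrium. Let $\Delta_t(z)=D(z,p^{t+1})-D(z,p^t)$.

**Lemma 4.5.** *For every $z\in\mathbb P$,*
$$\Delta_t(z)\le h_t\big[-\langle\tilde c(p^t),p^t-z\rangle+(1-\lambda)|\tilde c(p^t)|^2+R(z)-\lambda R(p^t)\big].\tag{3}$$

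See Appendix A.2. Taking $z=p^*$ gives
$$\Delta_t(p^*)\le-\lambda h_tQ(p^t),\qquad \sum_th_tQ(p^t)\le D_0/\lambda.\tag{4}$$
Thus most days are good. The difficulty is to control a prescribed day.

**Step 2.** We show that a good benchmark attracts every much worse state. Put $y_t=\sqrt{Q(p^t)}$.

**Lemma 4.6.** *In cases (a) and (b) there is $\mu\in(0,1]$ such that*
$$\Delta_t(z)\le-\mu h_ty_t\big(y_t-C\sqrt{Q(z)}\big)\qquad\text{whenever }Q(z)\le Q(p^t).\tag{5}$$

The proof, in Appendix A.3, involves only the triangle with vertices $p^*$, $z$ and $p^t$. This is why network size plays no role.

**Step 3.** Looking backward from day $T$, we use each record low of $y_t$ as a benchmark.

**Lemma 4.7.** *Suppose (5) holds with $C\ge1$, and $\Gamma_T\ge1$. Then some day $\tau<T$ satisfies*
$$y_\tau\le9\sqrt{D_0/\lambda}\;\Gamma_T^{-1/(4C-2)},\qquad D(p^\tau,p^T)\le\tfrac94C^2y_\tau^2 .$$

See Appendix A.4. Together with (2), this proves part (ii).

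**Step 4.** For general costs we do not have (5). A pigeonhole argument finds instead a scale at which the approximate equilibria trap the trajectory. Appendix A.5 carries this out and completes the proof.

## 5 Examples of Slow Convergence

The examples consist of parallel links with unit demand and affine costs. In each of them, Assumption 4.1 holds with $\beta=1$, the step is $h_t=1$, and $D_0\le2$. All links cost the same at equilibrium, so any $B>0$ is admissible.

**Theorem 5.1.** *Let $\nu\ge2$.*

*(a) For every $\kappa\ge400$ there is such an example on $\nu+1$ links that satisfies Assumption 4.2 and has, on day $T=4^{\nu-1}$,*
$$G(p^T)\ge\kappa^{-2}\,T^{-60(\log\kappa)/\kappa}.$$

*(b) For every integer $T\ge1$ there is such an example on $\nu+1$ links with*
$$G(p^T)\ge2^{-21}\,T^{-2^{1-\nu}}.$$

Fix $h_t=1$, $B=1$ and $D_0\le2$. For affine costs with $\kappa\ge400$, Theorems 4.4(ii) and 5.1(a) place the best exponent valid on all networks between
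$$\frac1{10\kappa}\qquad\text{and}\qquad\frac{60\log\kappa}{\kappa}.$$

In part (b), for $T\ge4$, the choice $\nu=1+\lceil\log_2\log_2T\rceil$ gives $G(p^T)\ge2^{-22}$. Hence no bound as in Theorem 4.4(i) can tend to zero uniformly in $n$.

Both parts use one construction. Number the links $0,\dots,\nu$, put $V_j=\sum_{i\ge j}p_i$, and let
$$c_j(p)=a_jp_j+b_jV_{j+1}-\sum_{l<j}b_lp_l,\qquad a_0=b_0=b_\nu=0.\tag{6}$$
Adding a common constant makes these costs positive and changes nothing else. The Jacobian is $\operatorname{diag}(a)$ plus a skew-symmetric matrix. The WE $p^*$ sends everyone along link $0$.

Traffic on link $j$ makes the nearly empty link $j+1$ attractive. Link $j+1$ eventually takes over that traffic, and the process repeats on a faster time scale. The next lemma shows that the whole chain can be prepared with bounded $D_0$.

**Lemma 5.2.** *Let $a_1,\dots,a_\nu>0$ satisfy $a_{j+1}\ge2a_j$, and let $\gamma_1,\dots,\gamma_\nu\in(0,1)$. Suppose*
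$$a_\nu+\sum_{j=1}^{\nu-1}\frac{b_j^2}{a_j}\le\frac14,\qquad b_{j-1}\ge a_j\,\frac{e}{\gamma_j}\log\frac{e}{\gamma_{j-1}}\quad(2\le j\le\nu),\qquad a_1T\le\frac{\gamma_1}{e}.\tag{7}$$
*Then (6) satisfies Assumption 4.1 with $\beta=1$. Moreover, some trajectory with $h_t=1$ has $D_0\le2$ and*
$$G(p^T)\ge\frac{a_\nu}4\prod_{j=1}^{\nu-1}(1-\gamma_j)^2 .$$

Appendix A.6 proves the lemma and the theorem.

**Remark 5.3 (No prior preference).** Slow convergence also occurs from $s^0=0$, at the price of more routes. Approximate $p^0$ by a rational vector $(N_j/N)_j$, and follow link $j$ by $N_j$ parallel links of zero cost. This leaves $\beta$ and $\kappa$ unchanged. The flows on the original links obey the same recursion. By continuity, the lower bounds persist up to a factor of two.

## 6 Conclusions

The speed of CumLog is governed by the asymmetry of costs. For polynomial costs of bounded degree and asymmetry, the gap falls like a power of time on networks of any size. Cocoercivity alone gives a uniform rate for each network size, but it permits relapses after a time doubly exponential in that size.

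Two questions remain open. First, for smooth costs that are neither polynomial nor strongly monotone, we have only the doubly logarithmic bound, and we do not claim that it is sharp for fixed $n$. Second, our lower bounds need large asymmetry, so they do not determine the best exponent at $\kappa=\sqrt2$.

## Appendix A. Proofs of Main Results

We use two published inequalities.

**Hoeffding's lemma** (Hoeffding, 1963). If a random variable $X$ takes values in an interval of length $\ell$, then $\log\mathbb Ee^{X}\le\mathbb EX+\ell^2/8$.

**Markov's inequality** (Wilhelmsen, 1974). On a convex body of minimal width $\omega$, a polynomial $P$ of degree at most $m$ satisfies $\max\|\nabla P\|_2\le(4m^2/\omega)\max|P|$.

### A.1 Proof of Proposition 4.3

Write $J=\nabla u(x)=S+K$, with $S$ symmetric and $K$ skew-symmetric. The symmetric part of $J^2$ is $S^2-K^{\mathsf T}K$. The square root is operator monotone, so $\hat K:=(K^{\mathsf T}K)^{1/2}\preceq S$.

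Since $K$ is normal, $|v^{\mathsf T}Kv'|^2\le(v^{\mathsf T}\hat Kv)(v'^{\mathsf T}\hat Kv')$. Hence $J=S^{1/2}(I+K_0)S^{1/2}$ for a skew-symmetric $K_0$ with $\|K_0\|_2\le1$. As $\|I+K_0\|_2\le\sqrt2$, Assumption 4.2 holds with $\kappa=\sqrt2$. In particular, $\|Jv\|_2^2\le2H\,v^{\mathsf T}Jv$.

Let $g=\nabla c(p)v=\Lambda^{\mathsf T}J\Lambda\mathbf dv$. The last inequality gives
$$\sum_wd_w\|g_w\|_2^2\le2L\sum_wd_wg_w^{\mathsf T}v_w .$$
If $J$ is symmetric, this also holds with $L=\max\|\nabla c\|_2$. Indeed, $\mathbf d^{1/2}\Lambda^{\mathsf T}J\Lambda\mathbf d^{1/2}$ is then symmetric, positive semi-definite and similar to $\nabla c$.

Since $\operatorname{osc}(g_w)^2\le2\|g_w\|_2^2$, we obtain $|g|^2\le4L\langle g,v\rangle$. Integrating along the segment from $z$ to $p$, and using the convexity of $|\cdot|^2$, gives Assumption 4.1. ∎

### A.2 Proof of Lemma 4.5

Fix an OD pair, and let $\mathbb E_p$ and $\mathbb E_z$ denote averages under $p^t_w$ and $z_w$. Abbreviate $h=h_t$ and $\tilde c=\tilde c_w(p^t)$. Let $c^*$ be $c_w(p^*)$ minus its smallest entry, so that $0\le c^*\le B$. The pair's contribution to $\Delta_t(z)$ is $\pi_w$ times
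$$h\,\mathbb E_z(\tilde c+c^*)+\log\mathbb E_p\,e^{-h\tilde c-hc^*}.$$

Set $\theta=\bar hB\lambda/(1-\lambda)$. The definition of $\lambda$ gives $1-\theta=\bar h/(8(1-\lambda))$, so $0<\theta<1$. By Hölder's inequality, the logarithm above is at most
$$(1-\theta)\log\mathbb E_pe^{-h\tilde c/(1-\theta)}+\theta\log\mathbb E_pe^{-hc^*/\theta}.$$

Hoeffding's lemma bounds the first term by $-h\,\mathbb E_p\tilde c+h(1-\lambda)\operatorname{osc}(\tilde c)^2$. The inequalities $\log v\le v-1$ and $e^{-v}-1\le-v/(1+v)$ bound the second term by
$$-\frac{h\,\mathbb E_pc^*}{1+\bar hB/\theta}=-h\lambda\,\mathbb E_pc^* .$$
Now sum over $w$, noting that $\sum_w\pi_w\mathbb E_zc^*=R(z)$ and $\sum_w\pi_w\mathbb E_pc^*=R(p^t)$. ∎

### A.3 Proof of Lemma 4.6

Write $p=p^t$, $\delta_p=\delta(p,p^*)$ and $\delta_z=\delta(z,p^*)$.

**Case (a).** Either hypothesis gives $\langle\tilde c(p),z-p^*\rangle\le\kappa\delta_p\delta_z$. For affine costs this is Assumption 4.2. For strongly monotone costs it follows from the Cauchy–Schwarz inequality in link space.

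Since $|\tilde c(p)|\le\delta_p$, the bracket in (3) is at most
$$-\lambda Q(p)+\kappa\delta_p\delta_z+R(z).$$
Write $\delta_z=v\sqrt{Q(z)}$ with $v\in[0,1]$, so that $R(z)=(1-v^2)Q(z)$. When $Q(z)\le Q(p)$, the last two terms sum to at most $\bar\kappa\sqrt{Q(p)Q(z)}$. This proves (5) with $\mu=\lambda$.

**Case (b).** Put $\zeta=\delta(p,z)+\delta_z$. We first show that
$$\delta_p\le M\zeta,\qquad |\langle\tilde c(z),p-z\rangle|\le M\zeta\,\delta_z.\tag{8}$$

Let $v_1=p^*-z$ and $v_2=p-z$. On the triangle $\mathcal T=\{\xi\in\mathbb R_+^2:\xi_1+\xi_2\le1\}$, define
$$f_i(\xi)=\langle c(z+\xi_1v_1+\xi_2v_2)-c(z),v_i\rangle,\qquad i=1,2 .$$
The map $f$ is monotone and polynomial of degree at most $m$. It satisfies $f(0)=0$, $f_1(1,0)=\delta_z^2$ and $f_2(0,1)=\delta(p,z)^2$. By Assumption 4.2, both $|\partial_1f_2|$ and $|\partial_2f_1|$ are at most $\kappa(\partial_1f_1\,\partial_2f_2)^{1/2}$.

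Let $N=\max_{\mathcal T}\|f\|_\infty$. The width of $\mathcal T$ is $1/\sqrt2$, so Markov's inequality gives $|\partial_jf_i|\le6m^2N$. Integrating along the first edge and applying Cauchy–Schwarz yields
$$|f_2(1,0)|\le\kappa m\sqrt{6N}\int_0^1\sqrt{\partial_1f_1(s,0)}\,ds\le\kappa m\sqrt{6N}\,\delta_z.\tag{9}$$
Also $f_1(1,0)\le\sqrt N\,\delta_z$. The second edge is treated in the same way. Therefore $\|f\|_\infty\le U:=\kappa m\sqrt{6N}\,\zeta$ at all three vertices.

By monotonicity, $f(\xi)^{\mathsf T}(a-\xi)\le f(a)^{\mathsf T}(a-\xi)\le2U$ for each vertex $a$. By linearity, $f(\xi)^{\mathsf T}(a-\xi)\le2U$ for every $a\in\mathcal T$. If all barycentric coordinates of $\xi$ are at least $\theta$, we may move from $\xi$ by $\pm\theta$ along either axis. This gives $\|f(\xi)\|_\infty\le2U/\theta$.

For $\theta\le1/3$, every point of $\mathcal T$ lies within $\ell_1$-distance $3\theta$ of such a $\xi$. Hence
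$$N\le2U/\theta+18\theta m^2N.$$
Choosing $\theta=1/(36m^2)$ gives $N\le144m^2U$, that is, $\sqrt N\le144\sqrt6\,\kappa m^3\zeta$.

Now $\delta_p^2=(f(0,1)-f(1,0))^{\mathsf T}(-1,1)\le4N$, and $\langle\tilde c(z),p-z\rangle=-f_2(1,0)$. Together with (9), this proves (8).

To finish, note that $|\tilde c(p)|\le\zeta$ and
$$-\langle\tilde c(p),p-z\rangle=-(\zeta-\delta_z)^2-\langle\tilde c(z),p-z\rangle\le-\zeta^2+(M+2)\zeta\delta_z .$$
The first two terms in the bracket of (3) therefore sum to at most
$$-\lambda\zeta^2+(M+2)\zeta\delta_z\le-\frac\lambda2\zeta^2+\frac{(M+2)^2}{2\lambda}\delta_z^2\le-\mu\delta_p^2+\mu C\delta_z^2,\qquad \mu=\frac{\lambda}{2M^2}.$$
Since $\mu\le\lambda$ and $\mu C\ge1$, the whole bracket is at most $-\mu Q(p)+\mu CQ(z)$. This implies (5). ∎

### A.4 Proof of Lemma 4.7

Let $t_0$ be the largest index with $\sum_{t_0\le t<T}h_t\ge1$. This sum is less than $9$. Let $\tau_0$ minimize $y_t$ over $t_0\le t<T$, and put $\ell_0=y_{\tau_0}$. We show that $\tau=\tau_0$ has the required properties.

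Summing (5) with $z=p^{\tau_0}$ gives
$$D(p^{\tau_0},p^T)\le\mu\sum_{\tau_0\le t<T}h_ty_t(C\ell_0-y_t)\le\tfrac94C^2\ell_0^2 .$$

It remains to bound $\ell_0$, which we may assume positive. Recursively, let $\tau_{i+1}$ be the last day before $\tau_i$ on which $y_t<\ell_i$, and put $\ell_{i+1}=y_{\tau_{i+1}}$. The recursion stops at some index $j$ with $\ell_j=\min_{t<T}y_t$. With $\bar E=D_0/\lambda$, inequality (4) gives $\ell_j^2\le\bar E/\Gamma_T$. If $j=0$, we are done.

For $1\le i\le j$, define
$$E_i=\sum_{\tau_i<t<T}h_ty_t^2,\qquad I_i=8\ell_0+\sum_{\tau_i<t<T}h_ty_t .$$
We have $y_t\ge\ell_i$ for $\tau_i\le t<T$, so (5) applies on these days with $z=p^{\tau_i}$. The divergence from this benchmark starts at zero and stays nonnegative. Hence
$$\sum_{\tau_i\le t<T}h_ty_t(y_t-C\ell_i)\le0.$$
Since $h_{\tau_i}\ell_i\le8\ell_0$, it follows that
$$E_i\le C\ell_iI_i.\tag{10}$$

For $i<j$, every day in $(\tau_{i+1},\tau_i]$ has $y_t\ge\ell_i$. Thus $E_{i+1}-E_i\ge\ell_i(I_{i+1}-I_i)$. By (10) and Bernoulli's inequality,
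$$\Big(\frac{E_{i+1}}{E_i}\Big)^{C}\ge\Big(1+\frac{I_{i+1}-I_i}{CI_i}\Big)^{C}\ge\frac{I_{i+1}}{I_i}.$$
So $E_i^C/I_i$ is nondecreasing in $i$.

Because $\tau_1<t_0$, the days in $(\tau_1,T)$ have total weight at least one. They also satisfy $y_t\ge\ell_0$. Hence $E_1\ge\ell_0^2$ and $E_1\ge\ell_0I_1/9$. Using (10) once more,
$$\frac{\ell_0^{2C-1}}9\le\frac{E_1^C}{I_1}\le\frac{E_j^C}{I_j}\le C\ell_jE_j^{C-1}\le C\,\bar E^{\,C-1/2}\,\Gamma_T^{-1/2}.$$
The claim follows, since $(9C)^{1/(2C-1)}\le9$. ∎

### A.5 Proof of Theorem 4.4

**Part (ii).** Apply (2) with $p=p^T$ and $z=p^\tau$, where $\tau$ comes from Lemma 4.7. We have $|\tilde c(z)|\le y_\tau$ and $R(z)\le\min\{B,y_\tau^2\}\le\sqrt B\,y_\tau$. Therefore $G(p^T)\le3(1+B)Cy_\tau$, which gives (1).

**Part (i), convergence.** This step follows the subsequence argument of LWN. By (4), some subsequence of $p^t$ converges to a point $\hat p$ with $Q(\hat p)=0$. By (2), $\hat p$ is a WE.

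Adding the equilibrium inequalities for $\hat p$ and $p^*$ gives $|c(\hat p)-c(p^*)|=0$. So (4) also holds with $\hat p$ in place of $p^*$. Thus $D(\hat p,p^t)$ is nonincreasing. It tends to zero along the subsequence, and so $p^t\to\hat p$.

**Part (i), rate.** For any $p,z\in\mathbb P$, cocoercivity and $|\tilde c(p)|\le1$ give
$$-\langle\tilde c(p),p-z\rangle\le-|\tilde c(p)-\tilde c(z)|^2+|\tilde c(z)|\le-|\tilde c(p)|^2+3|\tilde c(z)| .$$
Let $\rho(p)=\max\{|\tilde c(p)|,R(p)\}$. This function is $(1+B)$-Lipschitz with respect to $\|\cdot\|$. For $g\in(0,1]$, put $g'=\lambda g^2/8$. By (3), every $z$ with $\rho(z)\le g'$ satisfies
$$\Delta_t(z)\le4h_tg'\ \text{ always},\qquad \Delta_t(z)\le-4h_tg'\ \text{ if }\rho(p^t)>g.\tag{11}$$

Fix a small $\varepsilon>0$, and set
$$g_0=\frac{\varepsilon^2}{4n},\qquad g_{j+1}=\frac{g_j'}{2n(1+B)},\qquad N=\lceil(4/g_0)^n\rceil .$$
Then $\log\log(1/g_{N+1})=O(\varepsilon^{-2n})$. The implied constant, and the required smallness of $\varepsilon$, depend only on $n$, $\lambda$ and $B$.

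*Claim. For some $j\le N$, every $p$ with $\rho(p)\le g_j$ admits a $z$ with $\rho(z)\le g_j'$ and $D(z,p)\le\varepsilon^2$.*

Partition $[0,1]$ at the points $\sigma_0=1$ and $\sigma_{l+1}=\sigma_l\exp(-g_0/\sigma_l)$, stopping at the first $\sigma_l\le g_N$. Call $[0,\sigma_l]$ the bottom interval. If $a$ and $b$ lie in the same interval, other than the bottom one, then $a\log(a/b)\le g_0$.

While $\sigma_l\ge g_0$, each step lowers $\sigma_l$ by at least $g_0/2$. Afterwards, each step replaces $g_0/\sigma_l$ by at least its exponential. For small $\varepsilon$, a tower of $\lfloor1/g_0\rfloor$ exponentials exceeds $1/g_N$. So there are at most $4/g_0$ intervals.

Suppose the claim fails, and choose a counterexample $p^{(j)}$ for each $j=0,\dots,N$. By the pigeonhole principle, there are $j<i$ such that corresponding coordinates of $p^{(j)}$ and $p^{(i)}$ lie in the same intervals. Form $z$ from $p^{(i)}$ by setting to zero the coordinates in the bottom interval and renormalizing within each OD pair.

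Each pair loses mass at most $ng_N\le1/4$. Hence
$$\rho(z)\le g_i+(1+B)ng_N\le g_j',\qquad D(z,p^{(j)})\le\frac{ng_0}{1-ng_N}+\log\frac1{1-ng_N}\le\varepsilon^2 .$$
This contradicts the choice of $p^{(j)}$ and proves the claim.

For this $j$, let
$$W_t=\min\{D(z,p^t):\rho(z)\le g_j'\},$$
so that $W_0\le D_0$. If $W_t>\varepsilon^2$, the claim gives $\rho(p^t)>g_j$, and (11) gives $W_{t+1}\le W_t-4h_tg_j'$. In every case, $W_{t+1}\le W_t+32g_j'\le W_t+\varepsilon^2$.

Since $g_j'\ge g_{N+1}$, we have $W_t\le2\varepsilon^2$ as soon as $\Gamma_t>D_0/g_{N+1}$. On those days, (2) gives $G(p^t)\le(2+B)\varepsilon$. Solving for $\varepsilon$ proves the rate for large $\Gamma_t$. The bound $G\le1+B$ covers the remaining range. ∎

### A.6 Proofs of Lemma 5.2 and Theorem 5.1

**Cocoercivity.** The matrix $J$ of (6) satisfies $v^{\mathsf T}Jv=\sum_ja_jv_j^2$. Its row $0$ and column $0$ vanish. For $j\ge1$, the bound $\sum_{l>j}1/a_l\le1/a_j$ and (7) give $\sum_{l\ge1}J_{jl}^2/a_l\le1/4$. By Cauchy–Schwarz,
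$$\operatorname{osc}(Jv)^2\le4\|Jv\|_\infty^2\le v^{\mathsf T}Jv .$$

**The trajectory.** Write $q_j=p_j/V_j$, and put $\gamma_0=1/2$. Define the positive vector $p^T$ by $q_j^T=\gamma_j$ for $0\le j<\nu$. Since $c_0=0$,
$$G(p^T)\ge\langle c(p^T),p^T\rangle\ge a_\nu(p^T_\nu)^2=\frac{a_\nu}{4}\prod_{j=1}^{\nu-1}(1-\gamma_j)^2 .$$

Given a positive $p^{t+1}$, consider the map that sends $p$ to the normalization of $(p_i^{t+1}e^{c_i(p)})_i$. Brouwer's theorem provides a fixed point $p^t$. It is positive, and its CumLog successor is $p^{t+1}$. This defines $p^{T-1},\dots,p^0$. It remains to bound $D_0=-\log p_0^0$.

**The initial divergence.** Let
$$\psi_j=\frac1{V_j}\sum_{i\ge j}a_ip_i^2,\qquad S_j=\sum_{t<T}\psi_j^t,\qquad \psi_{\nu+1}=S_{\nu+1}=0.$$
Then
$$\psi_j=q_ja_jp_j+(1-q_j)\psi_{j+1}.\tag{12}$$

The average cost on the links $i\ge j$ is
$$\bar c_j=\frac1{V_j}\sum_{i\ge j}p_ic_i=\psi_j-\sum_{l<j}b_lp_l,$$
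because the skew terms among these links cancel. By (6) and (12), $c_j-\bar c_j\ge b_jV_{j+1}-\psi_{j+1}$. Jensen's inequality gives $q_j^{t+1}\le q_j^t\exp(\bar c_j^{\,t}-c_j^t)$. Hence, for $j<\nu$ and $t<T$,
$$\log q_j^t\ge\log\gamma_j+\sum_{t\le s<T}\big(b_jV_{j+1}^s-\psi_{j+1}^s\big).$$
Since $q_j^0\le1$, we obtain two consequences:
$$q_j^t\ge\gamma_je^{-S_{j+1}},\qquad b_j\sum_{t<T}V_{j+1}^t\le\log(1/\gamma_j)+S_{j+1}.\tag{13}$$

We prove $S_j\le1$ for $j=\nu,\dots,1$ by downward induction. If $S_{j+1}\le1$, then (12) and the first part of (13) give
$$S_j\le a_j\sum_{t<T}V_j^t+1-\frac{\gamma_j}e .$$
This also holds for $j=\nu$, because $\psi_{\nu+1}=0$.

For $j\ge2$, put $\vartheta=a_j/b_{j-1}<1$. The second part of (13), together with (7), yields
$$(1-\vartheta)S_j\le\vartheta\log(1/\gamma_{j-1})+1-\gamma_j/e\le1-\vartheta .$$
For $j=1$, we use instead $a_1\sum_{t<T}V_1^t\le a_1T\le\gamma_1/e$. This completes the induction.

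Finally, (13) with $j=0$ gives $p_0^0\ge1/(2e)$, so $D_0<2$. Lemma 5.2 follows. ∎

**Theorem 5.1(a).** Set
$$\gamma_j=\gamma=\frac{30\log\kappa}{\kappa}\le\frac12,\qquad k=\frac e\gamma\log\frac e\gamma\le\frac{e\kappa}{30},\qquad a_j=\frac{4^{j-\nu}}{28k^2},$$
and let $b_j=ka_{j+1}$ for $1\le j<\nu$.

The left side of the first condition in (7) is at most $a_\nu(1+16k^2/3)\le1/4$. The second condition holds with equality. The third holds because $a_1T=1/(28k^2)\le\gamma/e$.

Scale $J$ on both sides by $\operatorname{diag}(a_j^{-1/2})_{j\ge1}$. The result is the identity plus a skew-symmetric matrix whose off-diagonal entries have modulus $4k\,2^{-|j-l|}$. Its norm is at most $1+8k\le\kappa$, so Assumption 4.2 holds.

Since $1-\gamma\ge4^{-\gamma}$, Lemma 5.2 gives
$$G(p^T)\ge\frac{T^{-2\gamma}}{112k^2}\ge\kappa^{-2}T^{-2\gamma}.$$

**Theorem 5.1(b).** Put $\omega=T^{-2^{1-\nu}}$. For $1\le j\le\nu$ and $i=\nu-j$, set
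$$\gamma_j=2^{-i-1},\qquad a_j=2^{-5i-17}\omega^{2^i},\qquad b_{j-1}=2^{2i+4}a_j\quad(j\ge2).$$

Then $b_{j-1}^2/a_{j-1}=2^{-i-4}$, which gives the first condition in (7). The second reduces to $2^{i+3}\ge e\,(1+(i+2)\log2)$, which holds for all $i\ge0$. The third holds because $a_1T=2^{-5\nu-12}$.

Finally, $\prod_{j=1}^{\nu-1}(1-\gamma_j)\ge1/2$. Lemma 5.2 therefore gives $G(p^T)\ge a_\nu/16=2^{-21}\omega$. ∎
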